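# The Importance Weights Reveal the Class-Prior: Minimax Rates for Learning from Positive and Unlabeled Data under Positive-Only Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from positive and unlabeled data (PU learning) once the class-prior is known, but estimating that prior is difficult. Covariate shift is usually treated as a second, separate difficulty. In this paper, we show that a covariate shift confined to the positive class removes the first one: the class-prior is the smallest root of a quadratic whose coefficients come from means and variances of the importance weights. We then determine how well it can be estimated. Given weights with root mean squared error $\delta$ and $m$ positive samples, the minimax error is of order $m^{-1/2}+\delta^2$ for a shift of fixed size. On $k$ unstructured points, with no weights given and $n\ge m$ unlabeled samples from each of the training and test distributions, it is of order $(1+k^2/n^2)/\sqrt m$. Thus $\Theta(k^{4/5})$ samples are necessary and sufficient, whereas no exponent below one is attainable without test data. The same rate governs the test class-prior and classification with both priors unknown. We also obtain the sharp dependence on the size of the shift.

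## 1 Introduction

A binary classifier is normally trained on examples of both classes. In many applications only one class is recorded: users report spam, for instance, but do not certify the rest of their mail. *PU learning* trains a classifier from such positive and unlabeled data (Elkan and Noto 2008; du Plessis, Niu, and Sugiyama 2015). Its risk estimators require the *class-prior*, the fraction of positives among the unlabeled data.

In general the class-prior is not identifiable. The usual remedy is to assume an *anchor set*, a region containing only positives. The estimator must then find that region, so existing guarantees also assume that a given set class, kernel, or classifier can detect it.

Sakai and Shimizu (2019) studied PU learning under covariate shift, where unlabeled test data are also available. They singled out the *positive-only shift*, in which the negative class-conditional distribution stays fixed. Their implementation has two unrelated preliminary steps. It estimates the class-prior from the two training samples, and the importance weights from the two unlabeled samples.

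In this paper, we ask whether the shift itself tells us the class-prior, and how much data it takes. Our answers are as follows.

- Under positive-only shift, the weights determine the prior through an explicit quadratic equation (Theorem 1).
- Errors in the weights enter the solution only at second order, and the resulting rate is optimal (Theorem 3).
- The prior can be estimated long before the weights can. Our main result is the minimax rate on $k$ points, up to absolute constants, jointly in $k$, the sample sizes, and the size of the shift (Theorem 4). At fixed accuracy it gives sample complexity $\Theta(k^{4/5})$.
- No estimator that ignores the test sample achieves an exponent below one (Proposition 2).

**Related work:** Blanchard, Lee, and Scott (2010) identified the prior as an infimum of probability ratios under an irreducibility assumption, and showed that this assumption alone gives no uniform rate. Rates under detectable anchors were obtained by Scott (2015), Ramaswamy, Scott, and Tewari (2016), and Garg et al. (2021). These estimators use only the two training samples, so Proposition 2 applies to all of them. Zhu et al. (2023) replaced irreducibility by side knowledge about the posterior.

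The closest work on positive shift is Hammoudeh and Lowd (2020). They gave a weight-free risk, which we use, with both priors treated as known, and a separate classifier-based procedure for the test prior. Mielniczuk, Rejchel, and Teisseyre (2025) estimated the test prior under prior probability shift. To our knowledge, a positive-only shift has not previously been used to estimate the training prior.

Our techniques borrow from distribution testing. The pair statistic is a relative of the closeness statistic of Chan et al. (2014). Hiding light points among heavy ones follows Batu et al. (2013) and Diakonikolas and Kane (2016), and Canonne et al. (2018) combined that device with higher-order moment matching. Equally spaced cosines are used to match moments in Cheng, Kane, and Zheng (2024). Estimation by the smallest root of a determinant goes back to Anderson and Rubin (1949).

## 2 Background

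In this section, we fix the setting and recall the relative importance weight.

### 2.1 Problem Setting

Let $x\in\mathcal X$ and $y\in\{\pm1\}$. With densities taken with respect to a common measure, write

$$p(x)=p_{\rm tr}(x\mid y=+1),\qquad u(x)=p_{\rm tr}(x),\qquad t(x)=p_{\rm te}(x).$$

The priors $\pi=p_{\rm tr}(y=+1)$ and $\pi'=p_{\rm te}(y=+1)$ lie in $(0,1)$, are unknown, and may differ. We observe three independent i.i.d. samples: $m$ points from $p$, $n$ from $u$, and $n$ from $t$, where $1\le m\le n$. The subscripts P, U, T, and N refer to $p$, $u$, $t$, and the negative class-conditional distribution.

A *positive-only covariate shift* (Sakai and Shimizu 2019, Section 3.2) satisfies

$$p_{\rm tr}(y\mid x)=p_{\rm te}(y\mid x),\qquad p_{\rm tr}(x\mid y=-1)=p_{\rm te}(x\mid y=-1).\tag{1}$$

We put $\eta(x)=p_{\rm tr}(y=+1\mid x)$, and let $b=u-\pi p=(1-\eta)u$ be the negative part of $u$. The letters $c,C$ denote positive absolute constants whose values may change.

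### 2.2 Relative Importance Weights

The importance weight is $w=t/u$. We use its bounded version

$$r(x)=\frac{t(x)}{u(x)+t(x)}\in[0,1].$$

This is half the relative density-ratio of Yamada et al. (2013) with mixture rate $1/2$. We measure the size of the shift by $\mathrm{Var}_{\rm U}(r)$, which is positive whenever $t\ll u$ and $t\ne u$.

Let $\mathcal P(\gamma)$ be the set of instances that satisfy Eq. (1), $\pi\in[0.1,0.9]$, and $\mathrm{Var}_{\rm U}(r)\ge\gamma$. No smoothness, margin, or bound on $w$ is assumed.

## 3 Class-Prior Estimation under Positive-Only Shift

In this section, we derive the formula for the prior and examine the role of the shift. We then give the estimators and their rates.

### 3.1 Proposed Approach

The two conditions in Eq. (1) give $(1-\eta)t=w_0(1-\eta)u$ with $w_0=(1-\pi')/(1-\pi)$. Hence

$$r(x)=r_0:=\frac{w_0}{1+w_0}\quad\text{wherever } b(x)>0.\tag{2}$$

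The weight therefore has zero variance on the negative class. This suggests subtracting positives from the unlabeled distribution until no variance remains.

**Theorem 1.** *Let $g:\mathcal X\to[0,1]$ satisfy $\mathrm{Var}_{\rm U}(g)>0$, and let $\bar\pi(g)$ be the smallest real root $a$ of*

$$(1-a)\big(\mathrm{Var}_{\rm U}(g)-a\,\mathrm{Var}_{\rm P}(g)\big)=a\,(\mathrm E_{\rm U}g-\mathrm E_{\rm P}g)^2.\tag{3}$$

*Without any assumption on the shift,*

$$0\le\bar\pi(g)-\pi\le(1-\pi)\frac{\mathrm{Var}_{\rm N}(g)}{\mathrm{Var}_{\rm U}(g)}.$$

*In particular, $\bar\pi(r)=\pi$ under Eq. (1) whenever $\mathrm{Var}_{\rm U}(r)>0$.*

*Proof.* On the two-dimensional space of affine functions $f(z)$, define the quadratic forms $M_{\rm U}(f)=\mathrm E_{\rm U}f(g)^2$ and $M_{\rm P}(f)=\mathrm E_{\rm P}f(g)^2$. In the basis $(1,z)$, Eq. (3) reads $\det(M_{\rm U}-aM_{\rm P})=0$. Since $M_{\rm U}\succ0$ and $M_{\rm P}\succeq0$, its smallest root is the largest $a$ with $M_{\rm U}-aM_{\rm P}\succeq0$.

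Taking $f=1$ gives $\bar\pi\le1$. The identity $(M_{\rm U}-\pi M_{\rm P})(f)=(1-\pi)\mathrm E_{\rm N}f(g)^2$ gives $\bar\pi\ge\pi$. For $f(z)=z-\mathrm E_{\rm N}g$, it also gives

$$(1-\pi)\mathrm{Var}_{\rm N}(g)\ge(1-\pi/\bar\pi)M_{\rm U}(f)\ge(\bar\pi-\pi)\mathrm{Var}_{\rm U}(g).$$

The last claim follows from Eq. (2). □

**Discussion:** By Eq. (2), $\{r\ne r_0\}$ is an anchor set, so identifiability alone also follows from Blanchard, Lee, and Scott (2010). What the test sample adds is information about where the anchor lies. It reduces their search over all sets to a $2\times2$ eigenvalue problem.

### 3.2 Effect of Covariate Shift

Both the kind of shift and the test sample are essential.

**Negative-Only Shift** Suppose instead that the positive class-conditional distribution is the fixed one. Multiplying $\eta$, $\pi$, and $\pi'$ by a common factor in $(0,1)$ preserves this assumption, the covariate shift, and $p,u,t$. The prior is then not identifiable.

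**Positive-Only Shift without Test Data** Here the anchor exists, but finding it is expensive (the proof is in Appendix B).

**Proposition 2.** *For every $\beta>0$ there are $\gamma,\varepsilon_0>0$ such that the following holds when $|\mathcal X|=k$ is large enough. Any estimator that knows $u$ exactly and sees $m\le k^{1-\beta}$ positive samples, but no test sample, has $\mathrm E|\hat\pi-\pi|\ge\varepsilon_0$ on some instance in $\mathcal P(\gamma)$.*

### 3.3 Implementation

Both of our estimators of $\pi$ have the form

$$\hat\pi=\max\{a\in[0,1]:\widehat M_{\rm U}-a\widehat M_{\rm P}\succeq0\},\tag{4}$$

with $\hat\pi=0$ if the set is empty. For affine $f$, let $\|f\|=\max_{[0,1]}|f|$.

**Plug-in estimator.** Let $g:\mathcal X\to[0,1]$ be an estimate of $r$ fitted on separate data. Take $\widehat M_{\rm P}(f)$ and $\widehat M_{\rm U}(f)$ to be the averages of $f(g(x))^2$ over the positive and the unlabeled training samples.

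**Pair estimator.** When $|\mathcal X|=k$, we can avoid estimating $r$. Form a pool of $N\sim\mathrm{Poi}(n/4)$ points as follows. For each, toss a fair coin $Z\in\{0,1\}$. Take an unused test point if $Z=1$, and an unused point from the first half of the unlabeled training sample if $Z=0$. If $N>n/2$, return arbitrary valid outputs.

Let $Z_{x,1},\dots,Z_{x,N_x}$ be the coins of the pooled points equal to $x$, and set

$$S_x(f)=\frac1{N_x(N_x-1)}\sum_{i\ne j}f(Z_{x,i})f(Z_{x,j}),$$

with $S_x=0$ if $N_x<2$. Take $\widehat M_{\rm P}(f)$ and $\widehat M_{\rm U}(f)$ to be the averages of $S_x(f)$ over the positive sample and over the second half of the unlabeled training sample. This estimator needs neither $k$ nor $\gamma$.

**Test prior.** Define linear forms $\widehat L_{\rm P},\widehat L_{\rm U}$ in the same way, replacing $S_x(f)$ by $N_x^{-1}\sum_if(Z_{x,i})$, or by zero if $N_x=0$. Write

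$$\widehat M_a=\widehat M_{\rm U}-a\widehat M_{\rm P},\quad \widehat L_a=\widehat L_{\rm U}-a\widehat L_{\rm P},\quad f_\rho(z)=z-\rho,\quad \ell=\frac{\min(1,n/k)}{6400}.$$

Let $(\tilde a,\hat\rho)\in[0,1]\times[0,10/11]$ minimize

$$\max\Big\{|\widehat M_a(f_\rho)|,\ \sup_{\|f\|\le1}\big(-\widehat M_a(f)\big),\ |\widehat L_a(f_\rho)|,\ \ell-\widehat L_a(1)\Big\}.\tag{5}$$

Put $\hat w_0=\hat\rho/(1-\hat\rho)$ and $\hat\pi'=1-\hat w_0(1-\hat\pi)$.

**Classifier.** Encode a classifier as $h:\mathcal X\to\{0,1\}$. The negative part of $t$ is $w_0b$, so the test misclassification rate is

$$R^{\rm te}(h)=\pi'-\mathrm E_{\rm T}h+2w_0(\mathrm E_{\rm U}h-\pi\mathrm E_{\rm P}h).\tag{6}$$

This is the decomposition of Hammoudeh and Lowd (2020). We obtain $\hat h$ by minimizing it over a class $\mathcal H$, with sample averages and our estimates substituted.

### 3.4 Convergence Analysis

The upper bounds below are proved in Appendix A and the lower bounds in Appendix B. Throughout, $0<\gamma\le\gamma_0$ for a small absolute constant $\gamma_0$, a restriction needed only for the lower bounds.

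**Theorem 3.** *On any input space, for every instance in $\mathcal P(\gamma)$ and every fixed $g$ with $\mathrm E_{\rm U}(g-r)^2\le\delta^2$, the plug-in estimator satisfies*

$$\mathrm E|\hat\pi-\pi|\le C\min\Big\{1,\ \frac1{\sqrt{m\gamma}}+\frac{\delta^2}{\gamma}\Big\}.$$

*Conversely, on $\mathcal X=[0,1]$ there is a $g$ for which every estimator, given $g$ and all three samples, has expected error at least $c$ times this minimum on some such instance.*

For fixed $\gamma$, weights accurate to $m^{-1/4}$ thus give the parametric rate. On $k\gg n$ unstructured points, however, most points are never sampled, and accurate weights are out of reach. Our main theorem covers this case.

**Theorem 4.** *Let $|\mathcal X|=k\ge4$ and*

$$\varepsilon=\min\Big\{1,\ \frac1{\sqrt{m\gamma}}\Big(1+\frac{k^2\sqrt{\min(n,k)}}{(n\gamma)^{5/2}}\Big)\Big\}.$$

*(a) On every instance in $\mathcal P(\gamma)$, the pair estimator satisfies $\mathrm E|\hat\pi-\pi|+\mathrm E|\hat\pi'-\pi'|\le C\varepsilon$. If $\mathcal H$ has VC dimension $d\ge1$, then*

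$$\mathrm ER^{\rm te}(\hat h)-\min_{\mathcal H}R^{\rm te}\le C\big(\varepsilon+\sqrt{d/m}\big).$$

*(b) Every estimator of $\pi$ or of $\pi'$ has expected error at least $c\varepsilon$ on some instance in $\mathcal P(\gamma)$. There is a two-element class $\mathcal H$ for which every learner, even one with outputs outside $\mathcal H$, has expected excess risk at least $c\varepsilon$ on some such instance. Both claims hold even if it is known that $\pi'=\pi$ and $1/2\le w\le3/2$.*

For fixed $\gamma$ and $n\le k$, consistent estimation is therefore possible exactly when $mn^4/k^4\to\infty$. For $m=n$ and a small fixed accuracy, the sample complexity is

$$\Theta\Big(\min\Big\{\frac{k^{4/5}}{\gamma^{6/5}},\ \frac{k^{5/6}}{\gamma}\Big\}\Big).$$

With known priors, Eq. (6) gives excess risk $O(\sqrt{d/m})$ for every $k$. All dependence on $k$ in Theorem 4 is thus the price of not knowing the priors.

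## 4 Illustration

Consider the population version of the positive-only MNIST design of Sakai and Shimizu (2019), treating distinct digits as having disjoint supports. Both priors are $1/2$. Two groups of even digits make up $0.1$ and $0.9$ of the positives in training, and these shares are exchanged at test time.

Then $r$ equals $0.9$ and $0.1$ on the two groups, and $0.5$ on the odd digits. Its mean and variance are $0.18$ and $0.0576$ under $p$, and $0.34$ and $0.0544$ under $u$. Eq. (3) becomes $18a^2-43a+17=0$, with roots $1/2$ and $17/9$. The smaller root is the class-prior.

## 5 Conclusions

We showed that under a positive-only covariate shift, the importance weights determine the class-prior. We derived minimax rates both with and without a given weight estimate. On $k$ points, unlabeled test data lower the sample complexity from nearly linear to $k^{4/5}$. Our study is theoretical, and we have not optimized constants. Theorem 1 bounds the bias when Eq. (1) holds only approximately, but the sharp rates assume that it holds exactly.

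## A Proofs of the Upper Bounds

If $f$ is affine with $\|f\|=1$, then $|f(z)|+|f'|\ge1$ for every $z\in[0,1]$. Hence, for any $g:\mathcal X\to[0,1]$,

$$\mathrm E_{\rm U}f(g)^2=f(\mathrm E_{\rm U}g)^2+(f')^2\,\mathrm{Var}_{\rm U}(g)\ge\tfrac12\mathrm{Var}_{\rm U}(g).\tag{7}$$

We begin with a perturbation bound.

**Lemma 5.** *Let $M_{\rm U}\succ0$ and $M_{\rm P}\succeq0$ be quadratic forms on affine functions. Suppose $\bar\pi\in(0,1]$ makes $M_{\rm U}-\bar\pi M_{\rm P}$ positive semidefinite and singular. If $\widehat M_{\rm U},\widehat M_{\rm P}$ are unbiased for these forms, then the estimator in Eq. (4) satisfies*

$$\mathrm E|\hat\pi-\bar\pi|\le C\sup_{\|f\|=1}\frac{\big(\mathrm{Var}\,\widehat M_{\rm U}(f)+\bar\pi^2\,\mathrm{Var}\,\widehat M_{\rm P}(f)\big)^{1/2}}{M_{\rm U}(f)}.$$

*Proof.* Let

$$\zeta=\sup_{f\ne0}\frac{|\widehat M_{\rm U}(f)-M_{\rm U}(f)|+\bar\pi|\widehat M_{\rm P}(f)-M_{\rm P}(f)|}{M_{\rm U}(f)}.$$

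For $0\le a\le\bar\pi$, we have $\widehat M_{\rm U}-a\widehat M_{\rm P}\succeq(1-a/\bar\pi-\zeta)M_{\rm U}$. For $a>\bar\pi$, its value at a null vector $f$ of $M_{\rm U}-\bar\pi M_{\rm P}$ is at most $(1-(1-\zeta)a/\bar\pi)M_{\rm U}(f)$.

So $\bar\pi(1-\zeta)\le\hat\pi\le\bar\pi/(1-\zeta)$ when $\zeta\le1/2$, and $|\hat\pi-\bar\pi|\le2\zeta$ in all cases.

Take an $M_{\rm U}$-orthonormal basis $e_1,e_2$. By polarization, $\zeta$ is at most a constant times the sum of the ratios in its definition at $e_1$, $e_2$, and $e_1+e_2$. These ratios are invariant under rescaling $f$. Taking expectations finishes the proof. □

**Upper bound in Theorem 3.** We may assume $\delta^2\le\gamma/4$, so that $\mathrm{Var}_{\rm U}(g)\ge\gamma/4$. By Eq. (2),

$$(1-\pi)\mathrm{Var}_{\rm N}(g)\le(1-\pi)\mathrm E_{\rm N}(g-r)^2\le\delta^2.$$

Theorem 1 gives $|\bar\pi(g)-\pi|\le4\delta^2/\gamma$. For $\|f\|=1$ we have $f^4\le f^2$, so both variance terms in Lemma 5 are at most $M_{\rm U}(f)/m$. By Eq. (7), $M_{\rm U}(f)\ge\gamma/8$. Hence $\mathrm E|\hat\pi-\bar\pi(g)|\le C/\sqrt{m\gamma}$. □

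We turn to the pair estimator. Since $\Pr(N>n/2)\le4/n\le4\varepsilon$, we may analyze it as if the pool had an unlimited supply of fresh points.

The pooled data at different $x$ are then independent. We have $N_x\sim\mathrm{Poi}(\lambda_x)$ with $\lambda_x=n(u_x+t_x)/8$, and the coins at $x$ are i.i.d. Bernoulli$(r_x)$. With $\kappa_x=\Pr(N_x\ge2)$, the means of $\widehat M_{\rm U}$ and $\widehat M_{\rm P}$ are

$$M_{\rm U}(f)=\sum_xu_x\kappa_xf(r_x)^2,\qquad M_{\rm P}(f)=\sum_xp_x\kappa_xf(r_x)^2.$$

By Eq. (2), $(M_{\rm U}-\pi M_{\rm P})(f)=f(r_0)^2\sum_xb_x\kappa_x$. This form is positive semidefinite and singular, so the unknown factors $\kappa_x$ cause no bias. Put

$$s=\gamma\min\{1,(n\gamma/k)^2\},\qquad\tau=\min(1,k/n).$$

**Lemma 6.** *For $\|f\|=1$, we have $M_{\rm U}(f)\ge cs$ and*

$$\mathrm{Var}\,\widehat M_{\rm U}(f)+\pi^2\,\mathrm{Var}\,\widehat M_{\rm P}(f)\le C\,\frac{M_{\rm U}(f)+\tau}{m}.$$

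*Proof.* By Eq. (7), $\sum_xu_xf(r_x)^2\ge\gamma/2$. The points with $u_x<\gamma/(4k)$ contribute at most $\gamma/4$. At every other point, $\kappa_x\ge c\min(1,\lambda_x^2)\ge c\min\{1,(n\gamma/k)^2\}$. This proves the first claim.

Write $\mu=f(r_x)$ and $f(Z_{x,i})=\mu+\xi_i$, where $\mathrm E\xi_i=0$ and $\mathrm E\xi_i^2\le1$. Given $N_x\ge2$, the linear and quadratic terms in the $\xi_i$ are uncorrelated. So $S_x=S_x(f)$ has conditional mean $\mu^2$ and conditional variance at most

$$\frac{4\mu^2}{N_x}+\frac2{N_x(N_x-1)}.$$

The Poisson bounds $\mathrm E\frac1{N_x+1}\le\lambda_x^{-1}$ and $\mathrm E\frac1{(N_x+1)(N_x+2)}\le\lambda_x^{-2}$, together with trivial bounds when $\lambda_x\le1$, give

$$\mathrm E\frac{\mathbf 1\{N_x\ge2\}}{N_x}\le\frac{C\kappa_x}{1+\lambda_x},\qquad \mathrm E\frac{\mathbf 1\{N_x\ge2\}}{N_x(N_x-1)}\le\frac C{(1+\lambda_x)^2}.$$

The variance of the conditional mean is $\kappa_x(1-\kappa_x)\mu^4$, and $1-\kappa_x\le C/(1+\lambda_x)$. Therefore

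$$\mathrm{Var}\,S_x\le\frac{C\kappa_xf(r_x)^2}{1+\lambda_x}+\frac C{(1+\lambda_x)^2}.$$

Now condition on the pool and use $\pi p\le u$. Each variance term in the lemma is at most

$$\sum_xu_x^2\,\mathrm{Var}\,S_x+\frac2m\sum_xu_x\,\mathrm ES_x^2\ \le\ \frac Cm\Big(M_{\rm U}(f)+\sum_x\frac{u_x}{1+\lambda_x}\Big),$$

where we used $u_x\le8\lambda_x/n$ and $m\le n$. The last sum is at most $\min(1,8k/n)$. □

Finally, we prove Theorem 4(a). All losses are bounded, so we may assume $\varepsilon<1$.

**Training prior.** Lemmas 5 and 6 give

$$\mathrm E|\hat\pi-\pi|\le C\Big(\frac1{ms}+\frac\tau{ms^2}\Big)^{1/2}\le C\varepsilon.\tag{8}$$

To check the last step, suppose first that $n\gamma\ge k$. Then $\tau\le s=\gamma$, and the bracket is at most $2/(m\gamma)$. Otherwise $s\le\gamma\le\tau$, and the bracket is at most

$$\frac{2\tau}{ms^2}=\frac{2k^4\min(n,k)}{m\gamma\,(n\gamma)^5}.$$

**Test prior.** Let $\kappa'_x=1-e^{-\lambda_x}$. The mean of $\widehat L_{\rm P}(f)$ is $L_{\rm P}(f)=\sum_xp_x\kappa'_xf(r_x)$, and similarly for U. Write $M_a,L_a$ for the means of $\widehat M_a,\widehat L_a$. We use three facts.

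First, $(\kappa'_x)^2\le C\kappa_x$ and $p\le10u$. By the Cauchy–Schwarz inequality, $|L_{\rm P}(f)|\le C\sqrt{M_{\rm U}(f)}$.

Second, $L_\pi(f)=f(r_0)L_\pi(1)$ by Eq. (2), and $L_\pi(1)=\sum_xb_x\kappa'_x\ge\ell$. Indeed, the points with $b_x\ge1/(20k)$ carry $b$-mass at least $1/20$, and at those points $\kappa'_x\ge\frac12\min\{1,n/(160k)\}$.

Third, let $\sigma$ be the largest absolute error of $\widehat M_a(f)$ or $\widehat L_a(f)$ over $a\in[0,1]$ and $\|f\|\le1$. Then $\mathrm E\sigma\le C/\sqrt m$. For $\widehat M_a$, apply Lemma 6 to three fixed functions and polarize. For $\widehat L_a$, apply the same conditioning on the pool to two fixed functions: the statistic at $x$ is bounded by one and has variance at most $C/(1+\lambda_x)$.

At $(\pi,r_0)$, the population version of Eq. (5) is zero. So it is at most $2\sigma$ at $(a,\rho)=(\tilde a,\hat\rho)$. Choose $f=f_\rho$ if $a\le\pi$, and $f=f_{r_0}$ if $a>\pi$. We have

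$$M_a=(1-a/\pi)M_{\rm U}+(a/\pi)M_\pi,\qquad M_\pi\succeq0,\qquad M_\pi(f_{r_0})=0.$$

The first entry of Eq. (5) when $a\le\pi$, and the second when $a>\pi$, thus give $|a-\pi|M_{\rm U}(f)\le2\sigma$. Since $1/2\le\|f\|\le1$, Lemma 6 yields

$$|L_a(f)-L_\pi(f)|=|a-\pi|\,|L_{\rm P}(f)|\le\frac{C\sigma}{\sqrt{M_{\rm U}(f)}}\le\frac{C\sigma}{\sqrt s}.$$

If $a\le\pi$, then $\ell|\rho-r_0|\le|L_\pi(f_\rho)|\le2\sigma+C\sigma/\sqrt s$. If $a>\pi$, then $L_\pi(f_{r_0})=0$ and $L_a(1)\ge\ell-2\sigma$, so

$$(\ell-2\sigma)|\rho-r_0|\le|L_a(f_{r_0})-L_a(f_\rho)|\le2\sigma+C\sigma/\sqrt s.$$

In both cases $\ell|\rho-r_0|\le C\sigma/\sqrt s$, and hence $\mathrm E|\hat\rho-r_0|\le C/(\ell\sqrt{ms})$.

If $n\ge k$, then $\ell$ is a constant. If $n<k$, then $\ell\ge c\sqrt s$ and $\tau=1$. Either way, the second inequality in Eq. (8) gives $\mathrm E|\hat\rho-r_0|\le C\varepsilon$. Since $r_0\le10/11$, the errors of $\hat w_0$ and $\hat\pi'$ obey the same bound.

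**Classifier.** For a class of VC dimension $d$, the expected uniform deviation of averages over at least $m$ i.i.d. points is at most $C\sqrt{d/m}$ (Devroye and Lugosi 2001). The estimate of Eq. (6) therefore has expected uniform error at most $C(\varepsilon+\sqrt{d/m})$. The excess risk is at most twice the uniform error. □

## B Proofs of the Lower Bounds

We use Le Cam's method. If two mixtures of instances give data laws within total variation $1/2$, then every test between them errs with average probability at least $1/4$. The following identity is standard.

**Lemma 7.** *Let $\Pi_h$ be a product of Poisson laws with positive means $h_l$. For $i=0,1$, let $G_i$ be the mixture of products with means $h_ly_l$, where the bounded vector $y\ge0$ has law $\nu_i$. Then, in multi-index notation,*

$$\sum_z\frac{(G_1(z)-G_0(z))^2}{\Pi_h(z)}=\sum_\alpha\frac{h^\alpha}{\alpha!}\Big(\int(y-\mathbf 1)^\alpha\,d(\nu_1-\nu_0)\Big)^2.$$

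*Proof.* Direct summation gives $\sum_z\Pi_{hy}(z)\Pi_{hy'}(z)/\Pi_h(z)=\exp\sum_lh_l(y_l-1)(y'_l-1)$. Expand the exponential and integrate against $(\nu_1-\nu_0)^{\otimes2}$. □

### B.1 The Hard Instances

Suppose that $b=u-\pi p\ge0$ and that $t=u$ wherever $b>0$. Taking $b$ as the negative part of both $u$ and $t$ then gives an instance of Eq. (1) with $\pi'=\pi$. All our instances have this form.

Fix an integer $J\ge3$ and a primitive $J$th root of unity $\omega$. For $\varphi\in[1/J,2/J]$, set

$$a_j(\varphi)=\tfrac74+\tfrac12\mathrm{Re}(e^{\mathrm i\varphi}\omega^j)\in[\tfrac54,\tfrac94],\qquad j=0,\dots,J-1.$$

The largest of these is $a_0(\varphi)\ge2$. For uniform $j$, the first $J-1$ moments of $a_j(\varphi)$ do not depend on $\varphi$, because $\sum_j\omega^{jl}=0$ for $0<|l|<J$.

The two hypotheses use $\varphi_0=1/J$ and $\varphi_1=1/J+\xi$, where $0<\xi\le1/J$. Under hypothesis $i$, the prior is $\pi_i=1/\theta_i$ with $\theta_i=a_0(\varphi_i)$. Thus $|\pi_0-\pi_1|\ge c\xi/J$.

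The domain consists of $K$ pairs of points and two further points $x_*,x_0$. Any remaining points have mass zero. Masses are assigned as follows.

- A *heavy* pair has $(p,u,t)=(2,1,1)/n$ at both points.
- A *light* pair of type $j$ has $u=v$ and $p=a_j(\varphi_i)v$ at both points. If $j\ne0$, then $t=v$. If $j=0$, the pair is an *anchor*, and $t$ takes the values $v/2$ and $3v/2$.
- At $x_*$, we set $u=t=1/4$ and $p=(\theta_0+\theta_1)/16$.
- The point $x_0$ receives the remaining mass of each distribution.

Call a configuration *good* if the pairs have total $p$-mass at most $1/4$ and the anchors have total $u$-mass at least $100\gamma$. In a good configuration, $1/4\le p(x_0)\le u(x_0)=t(x_0)$. Moreover, $b\ge0$ everywhere and $b=0$ on the anchors. On the anchors, $r$ equals $1/3$ and $3/5$ with equal mass, so $\mathrm{Var}_{\rm U}(r)\ge100\gamma(2/15)^2\ge\gamma$. The instance thus lies in $\mathcal P(\gamma)$ and has $1/2\le w\le3/2$.

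We also have $\eta>1/2$ on all pairs and $\eta(x_0)\le1/2$. The value $\eta(x_*)=(\theta_0+\theta_1)/(4\theta_i)$ lies on opposite sides of $1/2$ under the two hypotheses. Let $\mathcal H$ consist of the two corresponding Bayes classifiers. The wrong label at $x_*$ costs excess risk at least $c\xi/J$.

Consequently, if the hypotheses cannot be tested, estimation and classification both incur error at least $c\xi/J$.

### B.2 Proof of Theorem 4(b)

Take $J=3$, and write the expression inside the definition of $\varepsilon$ as $\varepsilon_1+\varepsilon_2$, where

$$\varepsilon_1=\frac1{\sqrt{m\gamma}},\qquad\varepsilon_2=\varepsilon_1\frac{k^2\sqrt{\min(n,k)}}{(n\gamma)^{5/2}}.$$

**The first term.** Use a single pair, an anchor with $v=50\gamma$. Only $p$ differs between the hypotheses, and the $\chi^2$-divergence between its two versions is at most $C\gamma\xi^2$. The Kullback–Leibler divergence of the data is at most $Cm\gamma\xi^2$. We may therefore take $\xi=c\min(1,\varepsilon_1)$.

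**The second term.** Samples of sizes $m,n,n$ can be extracted from samples of independent Poisson sizes with means $1000m,1000n,1000n$, except with probability below $0.01$. This rescaling changes the rate only by a constant factor. So we may assume Poisson sample sizes with means $m,n,n$.

Let

$$K=\lfloor k/2\rfloor-1,\qquad v=\frac{200J\gamma}K,\qquad q=q_0\min(1,n/K),$$

where $q_0$ is a small constant. We may assume that $k$ exceeds a large constant and that $nv\le1$. Otherwise $\min(1,\varepsilon_2)\le C\min(1,\varepsilon_1)$, and the first term suffices.

Make each pair, independently, heavy with probability $q$ and otherwise light of uniform type. In each anchor, order the two values of $t$ at random. By Chebyshev's inequality, there are at least $K/(4J)$ anchors with probability at least $0.99$. The light pairs have $p$-mass at most $900J\gamma$, and the heavy pairs have expected $p$-mass at most $4q_0$. For small $q_0$ and $\gamma_0$, the configuration is good with probability at least $0.98$.

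Conditioning on this event changes each data law by at most $0.02$ in total variation. We therefore work with the unconditioned laws, truncating any negative mass at $x_0$ to zero.

We first remove the dependence caused by $x_0$. Its untruncated masses have the same expectations under both hypotheses, each at least $1/4$. Their variances are at most

$$CK(q/n^2+v^2)\le C(q_0+\gamma)/n.$$

Recall that $\mathrm{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le|\sqrt\lambda-\sqrt{\lambda'}|$. Replacing these masses by their expectations thus changes each data law by at most $C\sqrt{q_0+\gamma}\le0.01$. After this replacement, the counts at $x_0$ and $x_*$ carry no information, and the count vectors of the pairs are i.i.d.

The six counts of one pair have law $F_i=q\Pi_h+(1-q)G_i$, where

$$h=(2m/n,\,2m/n,\,1,1,1,1).$$

Here $G_i$ is as in Lemma 7, with

$$y=nv\,\big(a_j/2,\ a_j/2,\ 1,\ 1,\ 1+e,\ 1-e\big),$$

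where $e$ is uniform on $\{\pm1/2\}$ if $j=0$, and $e=0$ otherwise. We bound the terms of Lemma 7 by three observations.

1. The law of the last four coordinates does not depend on $\varphi$. So only terms with $\alpha_1+\alpha_2\ge1$ survive, and these have $h^\alpha\le2^{|\alpha|}m/n$.
2. Monomials in $y$ of degree at most two have equal means under the two hypotheses. This holds because $\mathrm E[e\mid j]=0$ and the first two moments of $a_j$ do not depend on $\varphi$.
3. A monomial of degree $D\ge3$ has $\varphi$-derivative at most $D(2nv)^D\le4^D(nv)^3$ in absolute value.

The absolute coefficients of $(y-\mathbf 1)^\alpha$ sum to $2^{|\alpha|}$. So its two means differ by at most $8^{|\alpha|}(nv)^3\xi$. Since $F_0\ge q\Pi_h$, Lemma 7 gives

$$\chi^2(F_1\|F_0)\le\frac{m}{qn}(nv)^6\xi^2\sum_\alpha\frac{128^{|\alpha|}}{\alpha!}\le C\frac m{qn}(nv)^6\xi^2.$$

Using $Kq\ge c\min(n,k)$, the Kullback–Leibler divergence over all $K$ pairs is at most

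$$C\xi^2\,\frac{m\gamma\,(n\gamma)^5}{k^4\min(n,k)}=C\frac{\xi^2}{\varepsilon_2^2}.$$

Take $\xi=c\min(1,\varepsilon_2)$ with $c$ small. Pinsker's inequality, together with the small losses above, bounds the total variation by $1/2$. □

### B.3 Proof of Proposition 2

Fix $J\ge3$ with $J\beta>1$. Use the random configuration above with $q=0$, $\xi=1/J$, and $\gamma$ small in terms of $J$. Then $u$ is deterministic and common to both hypotheses, and the configuration is good with probability tending to one.

Only the positive counts matter. Poissonize them and replace $p(x_0)$ by its mean. The replacement costs $O(\sqrt{m/k})=o(1)$ in total variation.

For one pair, apply Lemma 7 with $h=mv\theta_0(1,1)$ and $y=(a_j/\theta_0)(1,1)\in[0,2]^2$. We have $G_0\ge\Pi_h/J$, and all terms with $|\alpha|<J$ vanish. Hence $\chi^2(G_1\|G_0)=O((m/k)^J)$, with a constant depending on $J$. The divergence over all pairs is $O(k^{1-J\beta})\to0$, while $|\pi_0-\pi_1|\ge c/J^2$. □

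### B.4 Lower Bound in Theorem 3

Take the four-point instances from the first part of Appendix B.2, and spread each point uniformly over its own subinterval of $[0,1]$. Let $g$ be their common function $r$. The same argument gives the lower bound $c\min(1,1/\sqrt{m\gamma})$.

For the other term, start from hypothesis $0$ and let $0\le\chi\le1/4$. In each of the two anchor intervals, draw $B$ independent uniform points. In both $u$ and $t$, move mass $\chi v$ from the uniform part of that interval onto these points, evenly. Keep $p$, and change the prior to $(1-\chi)\pi_0$.

The new atoms are purely negative and have $t=u$. The rest of each anchor interval remains purely positive, so Eq. (1) holds. On that remainder, the two values of $r$ change by $O(\chi)$ and move further apart. Hence

$$\mathrm{Var}_{\rm U}(r)\ge75\gamma(2/15)^2\ge\gamma,\qquad \mathrm E_{\rm U}(g-r)^2\le C\gamma\chi.$$

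The instance is admissible for $\chi=c\min(1,\delta^2/\gamma)$.

Its data can be coupled with those of the original instance so that they agree unless some atom is sampled twice. That event has probability at most $(2n)^2/B$, which tends to zero as $B\to\infty$. The priors differ by $\chi\pi_0$, which gives the lower bound $c\min(1,\delta^2/\gamma)$. □
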